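# Output Feedback Control Under Resonant Control-Derivative Dependent Disturbances of Unknown Frequency and Delay: An Entropy Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a saturated integrator, initially at rest and subject to bounded disturbances, in which the derivative of the control excites lightly damped linear dynamics. The resonances have unknown frequencies above a known limit and arbitrary unknown delays. Their envelopes lie in any given set of integrable functions of uniformly bounded variation. Given a control authority margin, some causal controller keeps the error uniformly bounded if and only if an entropy $H$, defined by the volume of the harmless inputs, is finite. The best peak error equals $H$ up to multiplicative and additive constants. Linear controllers succeed only when the envelopes are bounded in $L^1$. For modes with decay rate $\zeta$ and amplitude $\kappa(\zeta)$, where $\kappa(\zeta)/\sqrt\zeta$ is nondecreasing, the criterion reads $\kappa=O\big(\sqrt{\zeta/\log\log(1/\zeta)}\big)$, whereas linear control needs $\kappa=O(\zeta)$. The nonlinear controller is obtained by compactness and is not explicit.

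## 1. Introduction

This paper is concerned with regulation problems that have three features:

1. A saturated actuator must compensate a persistent bounded disturbance.
2. Every move of the actuator excites internal oscillations, which may be almost undamped.
3. Their frequencies are unknown, and their effect may reach the output too late for identification to help.

Alamir, Dobrowolski and Mohammed (2016) modelled such self-excitation by a disturbance satisfying $|\ell|\le c_0+c_1\|\dot u\|_\infty$. They gave sufficient tuning conditions for a simple saturated law, whose gain must stay below a multiple of $1/c_1$. For linear internal dynamics, $c_1$ is the $L^1$ norm of the impulse response, and it diverges as the damping vanishes. Their analysis leaves open which internal dynamics can be tolerated at all, and with what accuracy.

Both questions are answered here, the second up to constants, for resonances of unknown frequency and delay whose envelopes have uniformly bounded variation. In this class, a finite $c_1$ is exactly the condition for *linear* feedback to succeed. For general causal feedback, the exact condition is the finiteness of an entropy, which is much weaker. For damped modes this leads to a law of the iterated logarithm.

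The excitation of unmodelled modes is known as spillover (Balas, 1978), and linear input shaping is a standard remedy (Singer and Seering, 1990). Time variation or nonlinearity brings no advantage in several robust control problems (Poolla and Ting, 1987; Shamma and Dahleh, 1991). Nonlinear feedback can, however, improve peak gains (Stoorvogel, 1995) and stabilize compact sets of finite-dimensional plants in the absence of noise (Shakouri et al., 2026). These works do not give a feasibility criterion or an optimal error for the present class.

The tools come from convex geometry. Bounded sequences that excite no frequency strongly were constructed offline by Rudin (1959), Spencer (1985) and Gluskin (1989). Gluskin's Gaussian volume estimate is used in Section 5. Here such sequences must be produced causally, against an adversary. The first step of Lemma 4.1 is a continuous form of the order-shattering count of Anstee et al. (2002). The use of convexity in its second step was suggested by the splitting arguments for the Komlós problem (Guo et al., 2026; Karingula and Lovett, 2026).

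Section 2 states the problem, and Section 3 gives the assumptions and defines the entropy. Section 4 proves the main result. Section 5 computes the entropy for damped modes, and Section 6 concludes.

Below, $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$, and closed-loop signals are zero for $t<0$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the numbers $\varrho,c_0,c_1,c_2$ introduced below.

## 2. Problem Statement

Consider the system

$$\dot y=\alpha(t)\,[\,u-g+\ell\,],\qquad \ell=\ell_0+\delta*\dot u,\qquad y(0)=u(0)=0. \tag{1}$$

Here $y$ is the tracking error and $u$ is a locally Lipschitz control. The unknown measurable signals $\alpha$ and $g$ satisfy $0<\alpha\le\bar\alpha$ and $|g|\le1$. The actuator imposes

$$|u|\le 1+\varrho. \tag{2}$$

The unknown impulse response $\delta$ describes the resonant internal dynamics. The term $\ell_0$ collects the remaining, possibly nonlinear, effects.

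A *controller* is any deterministic causal map $y\mapsto u$ for which the loop has a unique solution on every bounded interval. It *achieves* $\Gamma$ if (2) and $|y|\le\bar\alpha\Gamma$ hold at all times on every trajectory allowed by Section 3. Let $\Gamma^*\in[0,\infty]$ be the infimum of the achievable values.

> **PROBLEM.** Find a quantity, computed from the admissible internal dynamics alone, that decides whether $\Gamma^*$ is finite and gives its size.

### 2.1 Relevance of the framework

Alamir et al. (2016) are motivated by pressure waves in a penstock and by power oscillations in a micro grid. A linear modal description of either gives an impulse response that is a sum of damped cosines, with frequencies that depend on the installation. Slow or well damped terms can be placed in $\ell_0$, and the others form $\delta$. A delay models an oscillation that develops for some time before it affects the output.

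## 3. Working Assumptions

**Assumption 3.1 (Authority margin).** There are $0\le c_0<\varrho$ and $c_1\ge0$ such that $|\ell_0(t)|\le c_0+c_1\sup_{[0,t]}|\dot u|$.

This is the amplitude condition of Alamir et al. (2016), now imposed on $\ell_0$ only. Time is scaled so that the lowest possible resonance frequency is 1.

**Assumption 3.2 (Resonant part).** A set $\Theta$ of real, right-continuous, integrable *envelopes* is known. Each vanishes on $(-\infty,0)$ and has total variation at most $c_2$ on $\mathbb R$. The admissible $\delta$ are all the functions

$$\theta(t-\tau)\cos(\omega t+\phi),\qquad \theta\in\Theta,\quad \tau\ge0,\quad \omega\ge1,\quad \phi\in\mathbb R, \tag{3}$$

and their finite combinations $\sum a_k\delta_k$ with $\sum|a_k|\le1$.

No uniform bound on $\|\theta\|_1$ is assumed. The variation bound is used through

$$\|\theta(\cdot+r)-\theta\|_1\le c_2|r|,\qquad \sum_{j\in\mathbb Z}|\theta(t-j+r)-\theta(t-j)|\le c_2(1+|r|). \tag{4}$$

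For a bounded real or complex sequence $x=(x_j)_{j\in\mathbb Z}$, put

$$\|x\|_\Theta=\max\Big\{\sup_j|x_j|,\ \sup_{\theta\in\Theta,\ t,\nu\in\mathbb R}\Big|\sum_j x_je^{i\nu j}\theta(t-j)\Big|\Big\}.$$

This quantity is unchanged by shifts, conjugation and modulations $x_j\mapsto e^{i(\nu j+\phi)}x_j$.

The real sequences with $\|x\|_\Theta\le1$ are called *harmless*. They form a symmetric, convex, shift-invariant set $\mathcal K\subset[-1,1]^{\mathbb Z}$. It is compact in the product topology, because each series $\sum_j|\theta(t-j)|$ converges. Let $P_T$ be the projection of $\mathcal K$ on the coordinates $0,\dots,T-1$. The *entropy* of the class is

$$H=\lim_{T\to\infty}\frac1T\log\frac{2^T}{\operatorname{vol}P_T}\in[0,\infty]. \tag{5}$$

Since $P_{T+S}\subset P_T\times P_S$, the limit exists and equals the supremum over $T$. Thus $H$ is the decay rate of the probability that $T$ independent uniform commands are part of a harmless sequence. Its definition involves neither feedback nor causality.

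## 4. A Necessary and Sufficient Condition and Associated Bounds on the Tracking Error

The first lemma shows that volume alone provides a causal strategy.

**Lemma 4.1 (From volume to causality).** *If $H<\infty$, there is an odd map $U:[-1,1]^{\mathbb N}\to e^{1+H}\mathcal K$ such that $U(d)_j=0$ for $j<0$, and $U(d)_j-d_j$ depends only on $d_0,\dots,d_{j-1}$ for $j\ge0$.*

PROOF. *Step 1: finite horizon.* Let $P\subset[-1,1]^T$ be compact and convex. Call $l\in[0,\infty)^T$ *playable* if there is a map $E:[-1,1]^T\to P$ of the form

$$E(d)_j=l_jd_j+n_j(d_0,\dots,d_{j-1}).$$

Averages and pointwise limits of such maps have the same form. By Tychonoff's theorem, the set $\mathcal L(P)$ of playable vectors is therefore compact and convex. We claim that

$$\operatorname{vol}\mathcal L(P)\ge2^{-T}\operatorname{vol}P. \tag{6}$$

This is clear for $T=1$. For $T>1$, let $P^z$ be the section of $P$ with first coordinate $z$. The set $\{(z,l'):l'\in\mathcal L(P^z)\}$ is compact and convex, for the same reasons.

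For fixed $l'$, its section is empty or an interval $[z_0-r,z_0+r]$. In the second case, $(l_0,l')$ is playable whenever $0\le l_0\le r$: play $z=z_0+l_0d_0$, then follow a strategy for $P^z$. Fubini's theorem gives $\operatorname{vol}\mathcal L(P)\ge\frac12\int\operatorname{vol}\mathcal L(P^z)\,dz$, and (6) follows by induction.

In particular, $\operatorname{vol}\mathcal L(P_T)\ge e^{-HT}$. The simplex $\{l\ge0:\sum l_j\le s\}$ has volume $s^T/T!$, and $T!\ge(T/e)^T$. Hence some playable $l$ has mean

$$\bar l_T:=\frac1T\sum_jl_j\in[e^{-1-H},1].$$

*Step 2: averaging over shifts.* Take the corresponding $E$, and extend each of its values to an element of $\mathcal K$. For $d\in[-1,1]^{\mathbb N}$, let $d^a$ be $d$ preceded by $a$ zeros and cut to length $T$. Define

$$U_T(d)_j=\frac1{2T}\sum_{a=0}^{T-1}\big[E(d^a)-E(-d^a)\big]_{j+a}.$$

This map is odd and takes values in $\mathcal K$.

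Fix $j$. All but at most $|j|$ of the indices $j+a$ lie in $[0,T)$. For those indices, the bracket vanishes if $j<0$. If $j\ge0$, it equals $2l_{j+a}d_j$ plus a function of $d_0,\dots,d_{j-1}$. So, up to an error $O(|j|/T)$, the entry $U_T(d)_j$ is zero in the first case, and is $\bar l_Td_j$ plus a function of $d_0,\dots,d_{j-1}$ in the second.

Take a pointwise cluster point of $(U_T,\bar l_T)$ as $T\to\infty$, and divide the map by the limit of $\bar l_T$. □

An ideal low-pass filter would avoid the resonances, but it is not causal. The next lemma replaces the future commands that it needs by predictions whose errors are harmless.

**Lemma 4.2 (Shaping filter).** *Let $H<\infty$, let $n\ge2$ be an integer, and put $L=12n$ and $\varepsilon=1/n+9^{-n}e^H$. There is a map from $d\in[-1,1]^{\mathbb N}$ to Lipschitz functions $v$ with $v(0)=0$, such that $v$ on $[0,j+1]$ depends only on $d_0,\dots,d_j$, and:*

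1. *$|v|\le1+C\varepsilon$, $|\dot v|\le C\varepsilon$, and $|\delta*\dot v|\le C\varepsilon$ for every admissible $\delta$.*
2. *If $t\ge4L$ and $d_j=s\in\{-1,1\}$ for all $j\in[t-4L,t]$, then $|v(t)-s|\le C\varepsilon$.*

PROOF. *Step 1: predictors.* Fix $m\ge1$, and let $\mathbf 1_a$ be the indicator of $a+m\mathbb Z$. Multiplication by $\mathbf 1_a$ is an average of modulations, so it does not increase $\|\cdot\|_\Theta$. Hence

$$x^{(m)}=\sum_{a=0}^{m-1}\mathbf 1_a\,U(\mathbf 1_ad)\quad\text{satisfies}\quad\|x^{(m)}\|_\Theta\le me^{1+H}. \tag{7}$$

The prediction $p^{(m)}_j=d_j-x^{(m)}_j$ depends only on $d_0,\dots,d_{j-m}$. It vanishes for $0\le j<m$, because $U$ is odd.

*Step 2: the ideal filter.* Let

$$k_*(t)=b_n\Big(\frac{\sin(t/4n)}{t/4n}\Big)^{2n},\qquad k(t)=\frac1L\int_{2L}^{3L}k_*(t-s)\,ds,$$

where $b_n\le C$ normalizes $\int k_*$ to 1. Both functions are nonnegative and have spectrum in $[-\frac12,\frac12]$. Poisson summation gives

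$$\sum_{j\in\mathbb Z}k(t-j)=1,\qquad\sum_{j\in\mathbb Z}|k'(t-j)|\le 2/L. \tag{8}$$

At distance $r\ge0$ outside $[L,4L]$,

$$k+|k'|\le C9^{-n}(1+r/L)^{-2n}\le C9^{-n}(1+r)^{-4}. \tag{9}$$

Put $v_0(t)=\sum_{j\ge0}d_jk(t-j)$ for $t\in\mathbb R$. Then $|v_0|\le1$, $|\dot v_0|\le2/L$, and $v_0$ has property (2) of the lemma.

Fix a Schwartz function $\psi$ with $\hat\psi=1$ on $[-\frac12,\frac12]$ and $\hat\psi=0$ outside $(-1,1)$. For $|\omega|\ge1$,

$$(\theta e^{i\omega\cdot})*\psi(t)=e^{i\omega t}\int[\theta(t-s)-\theta(t)]e^{-i\omega s}\psi(s)\,ds.$$

By (4), $\|\delta*\psi\|_1\le C$. Since $\dot v_0=\psi*\dot v_0$, it follows that $|\delta*\dot v_0|\le C/L$.

*Step 3: causal realization.* For $m\ge1$, let $k_m(t)=k(t)(1-|t+m-1|)_+$. This function is supported in $[-m,2-m]$, and (9) gives $|k_m|+|k_m'|\le C9^{-n}m^{-4}$. The remainder $k_+=k-\sum_mk_m$ vanishes on $(-\infty,0]$. Define

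$$v(t)=\sum_{j\ge0}d_jk_+(t-j)+\sum_{m\ge1}\sum_{j\ge m}p^{(m)}_jk_m(t-j).$$

Each term vanishes until its coefficient is known, so $v$ is causal and $v(0)=0$. Moreover, $v=v_0-f$ with

$$f(t)=\sum_{m\ge1}\sum_jx^{(m)}_jk_m(t-j).$$

By (3), $|\sum_jx_j\delta(t-j)|\le\|x\|_\Theta$ for all $x$ and $t$. Consequently

$$|\delta*\dot f|\le\sum_m\|k_m'\|_1\|x^{(m)}\|_\Theta\le C9^{-n}e^H.$$

By (7), the same bound holds for $|f|$ and $|\dot f|$. □

The next three lemmas prepare the converse. Suppose that a controller achieves $\Gamma<\infty$. Take $\alpha\equiv\bar\alpha$ and $\ell_0=0$, and rescale $y$ so that $\bar\alpha=1$. Denote by $u^g$ the control produced by the disturbance $g$ when $\delta=0$. Then

$$|u^g|\le1+\varrho,\qquad\Big|\int_0^t(u^g-g)\Big|\le\Gamma. \tag{10}$$

**Lemma 4.3 (Every resonance must stay small).** *For $|g|\le1$, $\theta\in\Theta$ and $\omega\in[1,2]$, the function $Z=(\theta e^{i\omega\cdot})*u^g$ satisfies $|Z|\le C(1+\Gamma)$.*

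PROOF. Run the loop with $\delta(t)=\theta(t-\tau)\cos(\omega(t-\tau)+\phi)$. On $[0,\tau]$ it coincides with the loop for $\delta=0$. Hence, for $0\le t\le\tau$,

$$y(t+\tau)=\int_0^{t+\tau}(u-g)+\operatorname{Re}\big[e^{i\phi}Z(t)\big].$$

As $\tau$ and $\phi$ are arbitrary, $|Z(t+1)-Z(t)|\le2\Gamma+2+\varrho$ for all $t\ge0$. By (4), $|Z(t+1)-e^{i\omega}Z(t)|\le(1+\varrho)c_2$. The claim follows because $|e^{i\omega}-1|\ge\sin1$. □

Let $B_T$ be the set of $x\in\mathbb C^T$ whose extension by zero has $\|x\|_\Theta\le1$. Its Gaussian width is

$$w_T=\mathbb E\max_{x\in B_T}\operatorname{Re}\sum_jx_j\bar\xi_j,$$

where the real and imaginary parts of the $\xi_j$ are independent standard Gaussians.

**Lemma 4.4 (Regulation forces correlation with noise).** *If $\Gamma$ is achieved, then $w_T\ge e^{-C(1+\Gamma)}T$ for every even $T$.*

PROOF. *Step 1: a random disturbance.* Put $L=20(1+\Gamma)$. Let $W=W_1+iW_2$, where $W_1,W_2$ are independent two-sided standard Brownian motions. For $j\ge0$, take

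$$g=\operatorname{sign}\big[W_1(jL)-W_1((j-1)L)\big]\quad\text{on }[jL,(j+1)L),$$

and write $u=u^g$. Then $u(t)$ depends on finitely many signs and is adapted to $W_1$.

For $\psi\in L^2(\mathbb R)$, let $W_\psi(t)=\int\psi(t-s)\,dW(s)$. The functionals $\psi\mapsto\frac1N\int_0^N\mathbb E[uW_\psi]\,dt$ have norm at most $1+\varrho$. They vanish when $\psi$ is supported in $(-\infty,0)$. So, along a subsequence and for every $\psi$,

$$\frac1N\int_0^N\mathbb E[uW_\psi]\,dt\to\int_0^\infty h\psi, \tag{11}$$

where $h$ is real and $\|h\|_2\le1+\varrho$.

*Step 2: $h$ is large at low frequency.* Let $V(t)=\int_{-\infty}^te^{-(t-s)/L}dW_1(s)$. Direct computation gives $\mathbb E[gV]\ge e^{-2}\sqrt{2L/\pi}\ge\sqrt L/10$. Itô's formula gives

$$d(yV)=(u-g)V\,dt-L^{-1}yV\,dt+y\,dW_1.$$

Since $|y|\le\Gamma$ and $\mathbb EV^2=L/2$, the time average of $\mathbb E[(u-g)V]$ is asymptotically at most $\Gamma/\sqrt L\le\sqrt L/20$ in modulus. Therefore

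$$\int_0^\infty h(r)e^{-r/L}dr\ge\sqrt L/20. \tag{12}$$

*Step 3: $h$ is not too small in the resonant band.* Let $I=[\frac54,\frac74]$ and $\eta=\int_I|\hat h|$. The Laplace transform of $h$ belongs to the Hardy space $H^2$. The logarithm of the left side of (12) is therefore at most the integral of $\log|\hat h|$ against the Poisson density $L/(\pi(1+L^2\omega^2))$.

This density is at most $L$. It gives $I$ a mass $p\in[c/L,\frac12]$, and it is at most $Cp$ on $I$. Jensen's inequality, applied on $I$ and on its complement, yields

$$\log(\sqrt L/20)\le p\log(C\eta)+\tfrac12\log(CL).$$

Thus $\eta\ge e^{-CL}$.

*Step 4: sampling.* Fix a Schwartz function $\beta$ with $\hat\beta=1$ on $I$ and $\hat\beta=0$ outside $(1,2)$. For $t_0\ge0$, put $x_j=(\beta*u)(t_0+j)$. Then

$$\sum_jx_je^{i\nu j}\theta(t-j)=\int u(t_0+s)\sum_j\beta(j-s)e^{i\nu j}\theta(t-j)\,ds.$$

By (4), replacing $\theta(t-j)$ by $\theta(t-s)$ on the right changes the value by at most $C$. Poisson summation gives

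$$\sum_j\beta(j-s)e^{i\nu j}=\sum_{\omega\in2\pi\mathbb Z-\nu}\hat\beta(\omega)e^{-i\omega s}.$$

At most one term is nonzero, and it has $\omega\in(1,2)$. Lemma 4.3 now shows that $\|x\|_\Theta\le CL$.

The window $\chi_j=(1-|2j/T-1|)_+$ is an average of modulations, by positivity of the Fejér kernel. Hence $\chi x\in CL\,B_T$.

Choose $\psi$ with $|\hat\psi|=\mathbf 1_I$ and $\hat h\overline{\hat\psi}=|\hat h|$ on $I$. Put $\xi_j'=W_\psi(t_0+j)$. By (11) and dominated convergence, the average of $\mathbb E[x_j\overline{\xi_j'}]$ over $t_0\in[0,N]$ tends to

$$\int(\beta*h)\bar\psi=\frac{\eta}{2\pi}.$$

Since $\sum\chi_j=T/2$, some $t_0$ gives $\mathbb E\operatorname{Re}\sum\chi_jx_j\overline{\xi_j'}\ge c\eta T$.

The vector $\xi'$ is circular Gaussian, and $\mathbb E|\sum a_j\xi_j'|^2\le2\sum|a_j|^2$. Adding an independent centered Gaussian vector turns it into $\xi$ without changing the last expectation. So $w_T\ge c\eta T/L$. □

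The slicing theorem (Klartag and Lehec, 2025) states that the uniform distribution on any convex body $B\subset\mathbb R^D$ satisfies

$$(\det\operatorname{Cov})^{1/(2D)}\le C(\operatorname{vol}B)^{1/D}, \tag{13}$$

with an absolute constant $C$.

**Lemma 4.5 (From correlation to volume).** *If $w_T\ge\eta T$ for some $\eta>0$ and all even $T$, then $H\le3\log(1/\eta)+C$.*

PROOF. Let $B\subset\mathbb C^T=\mathbb R^{2T}$ be the convex hull of the cyclic shifts of $B_T$. A cyclic shift of $x$ is the restriction to $[0,T)$ of a sum of two ordinary shifts. Taking real and imaginary parts gives $B\subset2P_T\times2P_T$.

Let $X$ be uniform on $B$. Phase invariance gives $\mathbb EX_jX_k=0$. Modulation by the $T$-th roots of unity gives $\mathbb EX_j\bar X_k=0$ for $j\ne k$. Cyclic shifts make the variances equal. The covariance is therefore $s^2$ times the identity for some $s>0$, and $B$ has an interior.

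We use a standard packing argument (see Brazitikos et al., 2014). By Markov's inequality, $B'=B\cap\{|x|_2\le2s\sqrt T\}$ has at least half the volume of $B$. Put $a=s^{2/3}$, and take a maximal family of $M$ points of $B$ with mutual distances above $4s\sqrt T/a$. The translates of $B'/a$ by these points are disjoint and lie in $(1+1/a)B$. Thus $M\le2(1+a)^{2T}$.

Points of $B$ have Euclidean norm at most $\sqrt T$. The bound on the expected maximum of $M$ Gaussians gives

$$w_T\le\sqrt{2T\log M}+\sqrt{2T}\cdot4s\sqrt T/a\le C\big(Ts^{1/3}+\sqrt T\big).$$

Hence $s\ge c\eta^3$ for large $T$. By (13), $\operatorname{vol}B\ge(c\eta^3)^{2T}$, and so $\operatorname{vol}P_T\ge(c\eta^3)^T$. □

**Proposition 4.1 (Main result).** *Let Assumptions 3.1 and 3.2 hold.*

1. *Some controller achieves a finite error if and only if $H<\infty$. More precisely,*
$$c\,(1+H)\le1+\Gamma^*\le C\,(1+H), \tag{14}$$
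*where $c$ and $C$ depend only on $\varrho,c_0,c_1,c_2$. The upper bound is achieved using only the sign of $y$ at integer times.*

2. *Some linear controller, possibly time-varying, achieves a finite error if and only if $\sup_{\theta\in\Theta}\|\theta\|_1<\infty$.*

PROOF. **Proof of (1).** Lemmas 4.4 and 4.5 give the lower bound.

For the upper bound, let $\mu=(\varrho-c_0)/2$, and use the filter of Lemma 4.2 with

$$d_j=-\operatorname{sign}y(j),\qquad u=(1+c_0+\mu)\,v. \tag{15}$$

The loop is well posed, since $u$ on $[j,j+1]$ is known at time $j$. Lemma 4.2 and Assumption 3.1 give $|u|\le1+c_0+\mu+C\varepsilon$ and $|\ell|\le c_0+C\varepsilon$. If $y>0$ on $[t-4L,t]$, they also give

$$u(t)-g(t)+\ell(t)\le-\mu+C\varepsilon.$$

There is an $n\le C(1+H)$ for which all these terms $C\varepsilon$ are below $\mu$. For this $n$, the constraint (2) holds and $|\dot y|\le C\bar\alpha$. After leaving zero upward, $y$ can increase for a time $4L$ at most. The same argument applies to $-y$. Hence $|y|\le C\bar\alpha L\le C\bar\alpha(1+H)$.

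**Proof of (2).** Suppose that $\bar c=c_1+\sup\|\theta\|_1$ is finite, and take $u=-\lambda y$. Let $D=\sup_{[0,t]}|g-\ell|$. Since $\dot u=-\lambda\alpha(u-g+\ell)$, we have $|u|\le D$ and $|\dot u|\le2\lambda\bar\alpha D$ on $[0,t]$. Thus $D\le1+c_0+2\lambda\bar\alpha\bar cD$. For small $\lambda>0$ this gives $D\le1+\varrho$, so (2) holds and $y$ is uniformly bounded.

The converse uses time averaging, as in Shamma and Dahleh (1991). Let a linear controller achieve $\Gamma$, and put $g_j=\mathbf 1_{[j,j+1)}$. Apply (10) and Lemma 4.3 to all the disturbances $\sum\pm g_j$. At each time, the moduli of the responses to the $g_j$ then have a sum at most $C(1+\Gamma)$. This holds for each of $u$, $y$ and $Z$.

Let $h$ be a weak-* cluster point in $L^\infty(0,\infty)$ of $\frac1N\sum_{j<N}u^{g_j}(j+\cdot)$. Integrate the preceding bounds over $[0,N+M]$ and divide by $N$. Letting $N$ and then $M$ tend to infinity shows that

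$$h,\qquad t\mapsto\int_0^t(h-g_0),\qquad(\theta e^{i\omega\cdot})*h$$

have $L^1$ norms at most $C(1+\Gamma)$, for $\theta\in\Theta$ and $\omega\in[1,2]$. The second bound implies $h\ne0$. Since $h$ is causal, $\hat h(\omega)\ne0$ for some $\omega\in[1,2]$. By (4),

$$|\hat h(\omega)|\,\|\theta\|_1\le C(1+\Gamma)+\int_0^\infty|h(r)|\min\{c_2r,2\|\theta\|_1\}\,dr.$$

By dominated convergence, the right side is $o(\|\theta\|_1)$ as $\|\theta\|_1\to\infty$. So $\|\theta\|_1$ is bounded on $\Theta$. □

## 5. Illustrative Example

Consider damped modes, with

$$\Theta=\{\kappa(\zeta)e^{-\zeta t}\mathbf 1_{t\ge0}:0<\zeta\le1\},$$

where $\kappa:(0,1]\to[0,1]$ is arbitrary. Assumption 3.2 holds with $c_2=2$. Group the decay rates in octaves $p=0,1,\dots$, and put

$$\sigma_p=\sup_{2^{-p-1}<\zeta\le2^{-p}}\frac{\kappa(\zeta)}{\sqrt\zeta},\qquad\Sigma=\sup_{\sigma>0}\ \sigma\sqrt{\log\big(1+\#\{p:\sigma_p>\sigma\}\big)}.$$

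**Proposition 5.1.** *For this class, $H$ is finite if and only if $\Sigma$ is finite. In that case $|H-\log(1+\Sigma)|$ is bounded by an absolute constant.*

PROOF. **Upper bound.** If $\Sigma=0$, then $H=0$. Let $0<\Sigma<\infty$, and put $\lambda_p=2\Sigma/\sigma_p$, possibly infinite. The $n$-th largest $\sigma_p$ is at most $\Sigma/\sqrt{\log(1+n)}$. Hence $\lambda_p\ge1$ and $\sum e^{-\lambda_p^2}\le1$. The numbers $\mu_r^2=\inf_{p\ge r}(\lambda_p^2+p-r)$ therefore satisfy $\mu_r\ge1$ and $\sum_re^{-\mu_r^2}\le2$.

Write $\hat x_J(\nu)=\sum_{j\in J}x_je^{i\nu j}$. Let $G_T\subset[-1,1]^T$ be defined by the following conditions. For each dyadic interval $J\subset[0,T)$ of length $2^r$, the real and imaginary parts of $\hat x_J$ have modulus at most $2\mu_r2^{r/2}$ at $8\cdot2^r$ equally spaced frequencies.

Level $r$ contributes at most $16T$ symmetric slabs, each of standard Gaussian measure at least $1-e^{-\mu_r^2}$. By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The Gaussian density is below 1, so $\operatorname{vol}G_T\ge e^{-CT}$.

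Extend $x\in G_T$ by zero. Bernstein's inequality gives $|\hat x_J(\nu)|\le C\mu_r2^{r/2}$ for all $\nu$ and all the above $J$. Any subinterval of $[0,T)$ of length at most $2^p$ splits into at most two dyadic intervals of each length. Therefore, for every interval $J$ of length at most $2^p$,

$$|\hat x_J(\nu)|\le C\sum_{r\le p}\mu_r2^{r/2}\le C\lambda_p2^{p/2}.$$

Let $\zeta$ lie in octave $p$, with $\kappa(\zeta)>0$. Write $e^{-\zeta t}=\int_t^\infty\zeta e^{-\zeta s}ds$, and cut long intervals into pieces of length $2^p$. This gives

$$\kappa(\zeta)\Big|\sum_{j\le t}x_je^{i\nu j}e^{-\zeta(t-j)}\Big|\le C\kappa(\zeta)\lambda_p2^{p/2}\le C\Sigma.$$

Thus $G_T\subset C(1+\Sigma)P_T$, and $H\le\log(1+\Sigma)+C$.

**Lower bound.** Choose $n\ge1$ decay rates in distinct octaves, each with $\kappa(\zeta)/\sqrt\zeta>\sigma$. For one of them, let $q=e^{-\zeta}$ and define the unit vectors

$$\varphi_{a,\nu}(j)=\sqrt{1-q^2}\,(qe^{i\nu})^{a-j}\mathbf 1_{j\le a}.$$

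Integrals in $\nu$ are taken with normalized measure on the circle. Then

$$\sum_a\int\varphi_{a,\nu}(j)\overline{\varphi_{a,\nu}(j')}\,d\nu=\mathbf 1_{j=j'}. \tag{16}$$

For $x\in\mathcal K$, we have $|\sum_jx_j\varphi_{a,\nu}(j)|\le\sqrt2/\sigma$. Put $b_{a,\nu}=\sum_{0\le j<T}x_j\varphi_{a,\nu}(j)$. Subtracting the contribution of $j<0$, which is controlled by the case $a=-1$, gives $|b_{a,\nu}|\le3/\sigma$. Also, $b_{a,\nu}$ vanishes for $a<0$ and decays geometrically for $a\ge T$. By (16),

$$\sum_{0\le j<T}x_j^2\le9(T+O(1))/\sigma^2, \tag{17}$$

where $O(1)$ depends on the chosen rates but not on $T$ or $x$.

The idea is to rebuild white noise from its unusually large coefficients only. Let the $\xi_j$ be independent circular Gaussians with $\mathbb E|\xi_j|^2=1$, and put $X_{a,\nu}=\sum_j\varphi_{a,\nu}(j)\xi_j$. For $\lambda>0$, let

$$F(z)=\frac{z\,\mathbf 1_{|z|>\lambda}}{(1+\lambda^2)e^{-\lambda^2}},\qquad G(z)=F(z)-z.$$

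For $X=X_{a,\nu}$, we have $\mathbb E[F(X)\bar X]=1$, $\mathbb E|F(X)|\le1/\lambda$ and $\mathbb E|G(X)|^2\le e^{\lambda^2}$. By (16),

$$\sum_a\int F(X_{a,\nu})\overline{\varphi_{a,\nu}(j)}\,d\nu=\xi_j+\epsilon_j^\zeta, \tag{18}$$

where $\epsilon_j^\zeta$ is the same expression with $G$ in place of $F$.

The function $G$ is odd and orthogonal to $z$ and $\bar z$, so its Hermite expansion starts at degree three. Mehler's formula gives $|\mathbb E\,G(X)\overline{G(X')}|\le e^{\lambda^2}|r|^3$ for two coefficients with correlation $r$. For rates $\zeta,\zeta'$, summing a geometric series gives

$$|r|\le\frac{C\sqrt{\zeta\zeta'}}{\zeta+\zeta'+|\nu-\nu'|},$$

with distance measured on the circle. Since $\sum_a|\varphi_{a,\nu}(j)|\le C/\sqrt\zeta$, integration yields

$$\big|\mathbb E\,\epsilon_j^\zeta\overline{\epsilon_j^{\zeta'}}\big|\le Ce^{\lambda^2}\frac{\zeta\zeta'}{(\zeta+\zeta')^2}.$$

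This decays geometrically with the distance between octaves. The average of $\epsilon_j^\zeta$ over the $n$ rates therefore has mean square at most $Ce^{\lambda^2}/n$.

Average (18) over the rates and pair it with $x$. The bounds on $b_{a,\nu}$, together with (17) and the Cauchy–Schwarz inequality, give

$$\mathbb E\max_{x\in P_T}\Big|\sum_jx_j\bar\xi_j\Big|\le\frac{C(T+O(1))}{\sigma}\Big(\frac1\lambda+\frac{e^{\lambda^2/2}}{\sqrt n}\Big).$$

Urysohn's inequality (Brazitikos et al., 2014) bounds $(\operatorname{vol}P_T)^{1/T}$ by $C/T$ times the left side. Taking $\lambda^2=\frac12\log(1+n)$ and letting $T\to\infty$ gives

$$e^{-H}\le\frac{C}{\sigma\sqrt{\log(1+n)}}.$$

Hence $e^H\ge c\Sigma$. As $H\ge0$, the proof is complete. □

Suppose that $\kappa(\zeta)/\sqrt\zeta$ is nondecreasing. Then $\Sigma=\sup_p\sigma_p\sqrt{\log(p+2)}$. Under Assumptions 3.1 and 3.2, uniformly bounded regulation is therefore possible exactly when

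$$\kappa(\zeta)=O\Big(\sqrt{\zeta/\log\log(1/\zeta)}\Big)\quad\text{as }\zeta\to0.$$

Linear regulation is possible exactly when $\kappa(\zeta)=O(\zeta)$. A uniform bound on the energy of the impulse responses corresponds to $\kappa=\sqrt\zeta$, and is not sufficient for any controller.

The table gives orders of magnitude for three bounded ranges of damping, as $Q\to\infty$. In each case $\kappa=0$ outside the stated range.

| Amplitude | $\sup\Vert\theta\Vert_1$ | $\Sigma$ | $1+\Gamma^*$ |
|---|---|---|---|
| $\kappa=1$ for $\zeta\ge1/Q$ | $Q$ | $\sqrt Q$ | $\log Q$ |
| $\kappa=\sqrt\zeta$ for $\zeta\ge1/Q$ | $\sqrt Q$ | $\sqrt{\log\log Q}$ | $\log\log\log Q$ |
| $\kappa=\sqrt\zeta$ for $\zeta=1/Q$ only | $\sqrt Q$ | $1$ | $1$ |

The second column is the order of the constant $c_1$ that would be needed to absorb the resonances into Assumption 3.1.

## 6. Conclusion and Future Works

For resonances of unknown frequency and delay, with envelopes of uniformly bounded variation, the entropy (5) decides whether bounded regulation is possible. It also gives the best peak error up to constants.

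Three questions remain open. The filter in (15) has infinite memory and is obtained by compactness, so an efficient implementation is still needed. The lower bound uses arbitrarily long delays, and identification may do better when the delay is bounded. Finally, both directions use invariance under modulation, and the corresponding criterion for partly known frequencies is not settled here.
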